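# A short proof of the consistency of the Projected CDF Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

To compute sufficient explanations of a prediction, Amoukou and Brunel (2022) estimate the distribution of a response given a subset of the features with a projected Random Forest. Their main theorem states that this estimator converges almost surely, uniformly in the response level. We give an elementary proof in which one exponential moment bound handles the noise and the bootstrap together. The proof needs no second sample, no auxiliary forest and no Vapnik–Chervonenkis inequality. It also gives more: the number of trees is arbitrary, and the leaf size only has to grow faster than $\ln n$, where the original theorem requires order $\sqrt n(\ln n)^\beta$. As in the original proof, the assumptions concern the projected leaves. We show by an example that the conclusion can fail if the variation assumption is made only on the initial leaves.

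## 1 Introduction

A prediction can be explained by feature attributions, by decision rules, or by a small set of features that is enough to preserve it. Probabilistic Sufficient Explanations (Wang et al., 2021) are of the last kind. To find them, one must know the law of the response $Y$ given $X_S$ for many subsets $S$ of the features.

Amoukou and Brunel (2022) estimate all these laws from a single Random Forest. They combine the Projected Forest of Bénard et al. (2022a,b) with the Quantile Regression Forest of Meinshausen (2006). Their Theorem 4.4 gives the uniform almost sure convergence of the resulting conditional distribution function (CDF). The difficulty is that the same responses choose the leaves and are then averaged in them, with repetitions caused by the bootstrap.

In this paper, we prove that theorem in about one page. A leaf is a rectangle, and rectangles select at most $n^{2|S|}$ nonempty subsets of the sample. On each subset, the bootstrap sum of the noise, minus a small multiple of the bootstrap count, has an exponential moment at most $1$. Markov's inequality then controls all subsets at once, so one tree is consistent however its leaf was chosen. The law of large numbers carries the result from one tree to the forest.

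Our contribution is this proof, given in full in Appendix A. It also removes the restriction on the number of trees and weakens the condition on the leaf size. Appendix B, which the proof does not use, examines when a projected tree inherits the variation assumption from the initial tree.

## 2 Motivations and Related works

The consistency results closest to ours fall into three groups, according to how they treat the dependence between leaves and responses.

The first group avoids this dependence. Meinshausen (2006) obtains convergence in probability while treating the weights as non-random. Bladt and Lemvig (2026) give elementary tree-by-tree proofs of strong consistency for conditional means, with several bootstrap schemes. However, their trees are honest: splits and predictions use disjoint data, which is not the case here.

The second group compares the actual forest with an honest one. Elie-Dit-Cosaque and Maume-Deschamps (2022) prove uniform almost sure consistency of the bootstrap CDF forest, and Amoukou and Brunel (2022) adapt their argument to projections. The adapted proof builds an honest forest on a second sample and imports a lemma comparing the leaf counts of the two samples. It then proves a Chernoff bound for the honest forest, with a separate treatment of underpopulated leaves. Finally, it bounds the distance between the two forests by repeated use of the inequality of Vapnik and Chervonenkis (1971), including a conditional version for the bootstrap. These comparisons have errors of order $\sqrt{n\ln n}$, which explains the large leaves. This is the only earlier proof of the theorem that we know.

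The third group bounds the noise over all possible leaves simultaneously, as in the adaptive concentration of Wager and Walther (2015). The closest result is Theorem 2 of Bettinger et al. (2025), which bounds a normalized noise sum in terms of the number of subsets that the cells can select. It yields consistency of a local average when the cell size grows faster than $\ln n$. Shi et al. (2026) use Hoeffding's inequality to prove uniform convergence in probability of a subsampled CDF forest. However, neither result has bootstrap weights. Conditioning on those weights gives a bound involving the sum of their squares, and a second estimate is then needed to compare this sum with the leaf size.

In this work, we borrow the counting of subsets from the third group, but we integrate the bootstrap inside the exponential moment (Lemma A.3). The leaf size then appears directly, and no second estimate is needed. The computation uses the classical Bernstein–Chernoff method and the usual Poisson bound on a multinomial generating function. The other two steps are also classical. Uniformity in $y$ is the argument of Pólya (1920), and the averaging over trees is an i.i.d. variant of the ergodic lemma of Maker (1940) and Breiman (1957). We prove each of these steps.

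## 3 Same Decision Probability and Projected CDF

Let $(X^i,Y^i)_{i\ge1}$ be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, and let $\mathcal D_n$ consist of the first $n$ pairs. We write $[n]=\{1,\dots,n\}$ and $X_S=(X_j)_{j\in S}$ for $S\subset[p]$. The *Projected CDF* is a fixed regular version of
$$F_S(y\mid x_S)=P(Y\le y\mid X_S=x_S).$$

**Definition 3.1** (Amoukou and Brunel, 2022). The *Same Decision Probability* of $S$ at an instance $(x,y)$ and a level $t\ge 0$ is
$$SDP_S(y;x,t)=P\big((Y-y)^2\le t\mid X_S=x_S\big).$$
A *Sufficient Explanation* for probability $\pi$ is an inclusion-minimal set $S$ with $SDP_S(y;x,t)\ge\pi$.

When $F_S(\cdot\mid x_S)$ is continuous,
$$SDP_S(y;x,t)=F_S(y+\sqrt t\mid x_S)-F_S(y-\sqrt t\mid x_S),\tag{3.1}$$
so it suffices to estimate the Projected CDF.

## 4 Projected CDF and SDP via Random Forest

### 4.1 Random Forest

The trees of a Random Forest (Breiman, 2001) are randomized by i.i.d. variables $\Theta_1,\Theta_2,\dots$, independent of the data. The variable $\Theta_l$ holds the random choices of tree $l$ for all sample sizes. These choices may be reused or drawn afresh when $n$ changes.

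At size $n$, tree $l$ makes $a_n$ independent uniform draws from $[n]$. We write $B^i_{n,l}$ for the number of draws equal to $i$. The proof of Amoukou and Brunel takes $a_n=n$, and we allow any $a_n=O(n)$. The tree is then grown by axis-parallel splits. The splitting rule may be CART or any other measurable function of $(\Theta_l,\mathcal D_n)$.

### 4.2 Projected Forest and Projected CDF Forest

Fix $S\subset[p]$ and $x\in\mathbb R^p$. To project a tree, send $x_S$ down from the root. It follows each split on a variable of $S$ and enters both children at every other split. The descent may be stopped early to keep a prescribed number of observations.

The *projected leaf* $A_{n,l}\subset\mathbb R^S$ is the set of points lying on the same side as $x_S$ of all the splits that it followed. It is a *rectangle*, meaning a product of intervals of any type. This is the only property of the projection that our proof uses.

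The bootstrap count and the empirical CDF of this leaf are
$$N_{n,l}=\sum_{i=1}^nB^i_{n,l}\,\mathbf 1_{X^i_S\in A_{n,l}},\qquad T_{n,l}(y)=\frac1{N_{n,l}}\sum_{i=1}^nB^i_{n,l}\,\mathbf 1_{X^i_S\in A_{n,l}}\,\mathbf 1_{Y^i\le y},$$
with $0/0=0$. The *Projected CDF Forest* with $k$ trees is
$$\widehat F_{S,k}(y\mid x_S)=\frac1k\sum_{l=1}^kT_{n,l}(y).$$
This is the estimator of Amoukou and Brunel, written as a sum over trees.

### 4.3 Consistency of the Projected CDF Forest

We now state the three assumptions and the theorem, with the numbering of the original paper.

**Assumption 4.1.** The function $y\mapsto F_S(y\mid x_S)$ is continuous.

This is used only for uniformity in $y$. By dominated convergence, it holds whenever $F_S(\cdot\mid x_S)$ is a mixture of continuous CDFs $F(\cdot\mid x)=P(Y\le\cdot\mid X=x)$, as it is in the original paper.

**Assumption 4.2.** For each $l$ and each $y\in\mathbb R$,
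$$V_{n,l}(y):=\sup_{z\in A_{n,l}}\big|F_S(y\mid z)-F_S(y\mid x_S)\big|\xrightarrow{a.s.}0 .$$

This controls the bias. We require no uniformity in $l$ or in $y$.

**Assumption 4.3.** For each $l$, $\;N_{n,l}/\ln n\xrightarrow{a.s.}\infty$.

This controls the noise, and it can be enforced through the stopping rule of the descent. The original assumption is stronger. It asks for $N_{n,l}=\Omega(\sqrt n(\ln n)^\beta)$ a.s. with $\beta>1$, and also for $k=O(n^\alpha)$.

**Theorem 4.4.** *For every $S\subset[p]$ and every $x\in\mathbb R^p$ at which Assumptions 4.1 to 4.3 hold,*
$$\sup_{k\ge1}\ \sup_{y\in\mathbb R}\ \big|\widehat F_{S,k}(y\mid x_S)-F_S(y\mid x_S)\big|\xrightarrow[n\to\infty]{a.s.}0 .$$

Taking any sequence $k=k_n$ gives Theorem 4.4 of Amoukou and Brunel. The proof is in Appendix A.

One point about the hypotheses needs care. Amoukou and Brunel display their assumptions in the notation of the initial forest. They then argue that the projected leaves and $F_S$ satisfy them too, and their proof uses the assumptions in that projected form. We have stated that form directly. Assumption 4.2 does pass from the initial tree to its projection in several natural cases (Proposition B.1). It does not always pass, and without it the conclusion can fail.

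**Proposition 4.5.** *There are a law of $(X,Y)$ and a bootstrap CART forest such that $F$ and the initial leaves satisfy the three original assumptions at every $x$, while $\widehat F_{S,k}(\cdot\mid x_S)$ is inconsistent for some $S$ and some $x_S$ with $P(X_S=x_S)>0$.*

So the statement with assumptions on the initial forest alone is false. The example is given in Appendix B.

### 4.4 Estimation of SDP and Sufficient Explanations

Replace $F_S$ by $\widehat F_{S,k}$ in (3.1). The error is at most twice the supremum in Theorem 4.4, so the estimated SDP converges almost surely, uniformly in $y$, $t$ and $k$.

Suppose now that the assumptions hold at $x$ for all $S$, and that no $SDP_S(y;x,t)$ equals $\pi$. There are finitely many subsets. Hence, almost surely, the estimated and true SDPs define the same Sufficient Explanations for all large $n$.

## 5 Conclusion

The consistency of the Projected CDF Forest follows from a count of rectangles and one exponential moment, together with two short classical arguments. The noise is controlled for every splitting rule and any number of trees, as soon as the leaf size grows faster than $\ln n$. Beyond the leaf size, the choice of splits matters only through the bias, which must be checked on the projected leaves.

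---

# Appendix

## A Proofs

### A.1 Proof of Theorem 4.4

We reduce the theorem to one tree and one value of $y$, using the following two statements.

**Proposition A.1.** *Under Assumptions 4.2 and 4.3, $T_{n,l}(y)\to F_S(y\mid x_S)$ a.s. for each $l$ and each $y$.*

**Lemma A.2.** *Let $e_{n,l}=e_n(\Theta_l,\mathcal D_n)$, where the $e_n$ are measurable functions with values in $[0,1]$. If $e_{n,l}\to0$ a.s. for each $l$, then $\sup_{k\ge1}\frac1k\sum_{l\le k}e_{n,l}\to0$ a.s.*

*Proof of Theorem 4.4.* Put $e_{n,l}=\sup_y|T_{n,l}(y)-F_S(y\mid x_S)|$, which is measurable by right-continuity. Fix $m\ge2$. By Assumption 4.1, there are $y_1<\dots<y_{m-1}$ with $F_S(y_j\mid x_S)=j/m$. Both functions are nondecreasing with values in $[0,1]$, so
$$e_{n,l}\le\frac1m+\max_{1\le j<m}\big|T_{n,l}(y_j)-F_S(y_j\mid x_S)\big| .$$
Since $m$ is arbitrary, Proposition A.1 gives $e_{n,l}\to0$ a.s. The uniform error of the forest with $k$ trees is at most $\frac1k\sum_{l\le k}e_{n,l}$, and Lemma A.2 concludes. ∎

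### A.2 Proofs of Proposition A.1 and Lemma A.2

The proposition rests on the following bound.

**Lemma A.3.** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le1$. Let $B^i$ count the occurrences of $i$ among $a$ independent uniform draws from $[n]$, made independently of $\xi$. Let $0<\varepsilon\le1$, $\rho=a/n$ and $\lambda=\varepsilon/(4+\rho)$. Then for every fixed $J\subset[n]$,*
$$E\exp\Big(\lambda\sum_{i\in J}B^i(\xi_i-\varepsilon)\Big)\le1 .$$

*Proof.* We use $1+v\le e^v$ for all real $v$, and $e^v\le1+v+v^2$ for $|v|\le1$. Put $u_i=\lambda(\xi_i-\varepsilon)$. Since $|u_i|\le2\lambda\le1$ and $\lambda\varepsilon=(4+\rho)\lambda^2$,
$$e^{u_i}-1\le u_i+4\lambda^2=\lambda\xi_i-\rho\lambda^2 .$$
Each draw contributes a factor $e^{u_i}$ if it equals some $i\in J$, and a factor $1$ otherwise. The draws are independent, so
$$E\Big[e^{\sum_{i\in J}B^iu_i}\,\Big|\,\xi\Big]=\Big(1+\frac1n\sum_{i\in J}(e^{u_i}-1)\Big)^{a}\le\exp\Big(\rho\sum_{i\in J}(e^{u_i}-1)\Big)\le\prod_{i\in J}e^{\rho\lambda\xi_i-(\rho\lambda)^2}.$$
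The factors of the last product are independent. Each has mean at most $1$, because $\rho\lambda\le1$ and $E\xi_i=0$ give $Ee^{\rho\lambda\xi_i}\le1+(\rho\lambda)^2\le e^{(\rho\lambda)^2}$. ∎

*Proof of Proposition A.1.* Fix $l$, $y$ and $\varepsilon\in(0,1]$. Put $s=|S|$ and $\lambda_n=\varepsilon/(4+a_n/n)$. For $i\in[n]$ and $J\subset[n]$, let
$$\xi_i=\mathbf 1_{Y^i\le y}-F_S(y\mid X^i_S),\qquad Z_J=\sum_{i\in J}B^i_{n,l}\,\xi_i,\qquad N_J=\sum_{i\in J}B^i_{n,l}.$$

Let $\mathcal J_n$ be the family of nonempty sets $\{i\in[n]:X^i_S\in R\}$, where $R$ is a rectangle. Such a set is unchanged if $R$ is replaced by the smallest closed rectangle containing the selected points. Each of the $2s$ endpoints of that rectangle is a coordinate of one of the $n$ observations. Hence $|\mathcal J_n|\le n^{2s}$.

Condition on $X^1_S,\dots,X^n_S$. Then $\mathcal J_n$ is fixed, and the $\xi_i$ are independent, centered, bounded by $1$ and independent of the bootstrap draws. Lemma A.3 applies to $\xi$ and to $-\xi$. Since $e^{|v|}\le e^v+e^{-v}$, we obtain
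$$W_n:=\sum_{J\in\mathcal J_n}e^{\lambda_n(|Z_J|-\varepsilon N_J)},\qquad EW_n\le2n^{2s}.$$
Markov's inequality gives $P(W_n>n^{2s+2})\le2/n^2$. By the Borel–Cantelli lemma, almost surely, for all large $n$,
$$|Z_J|\le\varepsilon N_J+\frac{(2s+2)\ln n}{\lambda_n}\qquad\text{for every }J\in\mathcal J_n.\tag{A.1}$$

Now take $J=\{i\in[n]:X^i_S\in A_{n,l}\}$, so that $N_J=N_{n,l}$. For large $n$, Assumption 4.3 gives $N_J>0$ and thus $J\in\mathcal J_n$. This set depends on the responses and on the bootstrap, which is allowed because (A.1) holds for all sets simultaneously. The difference $T_{n,l}(y)-Z_J/N_J$ is a weighted average of values $F_S(y\mid X^i_S)$ with $X^i_S\in A_{n,l}$. Therefore
$$\big|T_{n,l}(y)-F_S(y\mid x_S)\big|\le\varepsilon+\frac{(2s+2)\ln n}{\lambda_nN_{n,l}}+V_{n,l}(y).\tag{A.2}$$
The sequence $1/\lambda_n$ is bounded, so the last two terms tend to $0$ a.s. by Assumptions 4.3 and 4.2. Let $\varepsilon\to0$ along a sequence. ∎

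*Proof of Lemma A.2.* By Fubini's theorem, we may fix a data sequence for which the hypothesis holds almost surely in $(\Theta_l)_{l\ge1}$. For each $m$, the variables $M_{m,l}=\sup_{n\ge m}e_{n,l}$, $l\ge1$, are then i.i.d.

Let $\delta>0$. By dominated convergence, $EM_{m,1}<\delta$ for some $m$. By the strong law of large numbers, there is almost surely a finite $K\ge1$ such that $\frac1k\sum_{l\le k}M_{m,l}\le\delta$ for all $k>K$. Hence, for $n\ge m$,
$$\sup_{k\ge1}\frac1k\sum_{l\le k}e_{n,l}\le\delta+\max_{l\le K}e_{n,l}.$$
The maximum tends to $0$. Let $\delta\to0$ along a sequence. ∎

This completes the proof of Theorem 4.4.

*Remark.* Lemma A.2 is unnecessary for a bounded number of trees. It is also unnecessary for the original conclusion if $k=O(n^\alpha)$ and Assumptions 4.2 and 4.3 are read as uniform over $l\le k$. In that case, sum $W_n$ over the trees and replace $2s+2$ by $2s+2+\alpha$. Then (A.2) holds for all $k$ trees at once, whatever their joint law.

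## B Additional results on the variation assumption

We write $C_n(x)$ for the leaf of a given initial tree that contains $x$, and $A_n$ for its projected leaf at $x_S$. The variation assumption on the initial tree reads
$$v_n(x,y):=\sup_{z\in C_n(x)}|F(y\mid z)-F(y\mid x)|\xrightarrow{a.s.}0\qquad\text{for all }x,y.\tag{B.1}$$

### B.1 Cases where the projection inherits the assumption

**Proposition B.1.** *Suppose that the descent is not stopped early. Then Assumption 4.2 holds in each of the following cases:*

1. *$\operatorname{diam}C_n(x)\to0$ a.s., and $F_S(y\mid\cdot)$ is continuous at $x_S$ for every $y$.*
2. *Condition (B.1) holds, $X_S$ is independent of the remaining features, whose law is $\mu$, and we use the version $F_S(y\mid z)=\int F(y\mid z,u)\,\mu(du)$. This includes the case $S=[p]$.*

*Proof.* Let $u$ be any value of the remaining features. The path of $(x_S,u)$ in the initial tree is among those explored by the descent. If $z\in A_n$, then $(z,u)$ follows the same path. Thus $A_n\times\{u\}\subset C_n(x_S,u)$.

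In the first case, this gives $\operatorname{diam}A_n\le\operatorname{diam}C_n(x)\to0$, and continuity concludes. In the second case, it gives
$$\sup_{z\in A_n}|F_S(y\mid z)-F_S(y\mid x_S)|\le\int v_n\big((x_S,u),y\big)\,\mu(du).$$
The integral tends to $0$ a.s. by Fubini's theorem (for the completed product measure) and dominated convergence. ∎

### B.2 Proof of Proposition 4.5

Let $X_1$ be uniform on $\{0,1\}$, and let $X_2\in\{0,1\}$ satisfy $P(X_2=X_1\mid X_1)=3/4$. Put $Y=X_2+U$, where $U$ is uniform on $[0,1]$ and independent of $X$. We use the version
$$F(y\mid x)=P\big(\mathbf 1_{x_2>1/2}+U\le y\big),$$
which is continuous in $y$ for every $x\in\mathbb R^2$. Grow $k=1$ CART tree with $a_n=n$ and two leaves. Both variables are split candidates, and cuts are placed at midpoints.

We first note that bootstrap means of bounded functions of $(X,Y)$ converge a.s. to their expectations. By Hoeffding (1963), the mean of $n$ i.i.d. variables in $[0,1]$ deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Apply this given $\mathcal D_n$, then use the Borel–Cantelli lemma and the strong law of large numbers.

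The CART criterion of the cut $x_j=1/2$ is the bootstrap variance between the two groups. It therefore converges a.s. to $\operatorname{Var}(E[Y\mid X_j])$, which equals $1/16$ for $j=1$ and $1/4$ for $j=2$. So, almost surely, the tree cuts at $x_2=1/2$ for all large $n$. Each leaf then contains $n/2+o(n)$ bootstrap observations, and $F(y\mid\cdot)$ is constant on it. The three original assumptions hold for the initial forest.

Now take $S=\{1\}$ and $x_1=0$, a value of probability $1/2$. The projection ignores the only split, so the projected leaf is $\mathbb R$ and contains all $n$ bootstrap observations. Hence
$$\widehat F_{S,1}(1\mid0)\xrightarrow{a.s.}P(Y\le1)=\frac12,\qquad\text{whereas}\qquad F_S(1\mid0)=P(X_2=0\mid X_1=0)=\frac34 .$$
∎
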